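\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\TT}{\mathcal T}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eN}{\epsilon_N^\star}
\newcommand{\Abar}{\overline A_N}
\newcommand{\Acom}{\overline A_N^{\,\mathrm{com}}}
\newcommand{\seeproof}[1]{\par\noindent{\small See Appendix~\ref{#1}.}\par\medskip}

\title{Chebyshev-Exact Acceleration without Momentum:\\
Optimal and Random Step Orders under Hessian Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

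\begin{abstract}
Gradient descent has the Chebyshev minimax residual on $[\mu,L]$, of size
$\eN$, for every order of the $N$ Chebyshev stepsizes. Its first-order
Hessian-drift gain $A_N$ depends on the order. Pasechnyuk-Vilensky and
Tak\'a\v{c} proved that every order has
\[
A_N\ge\frac{2\eN}{L-\mu}\sqrt{\frac{2N^4+N^2}{3}},
\]
whereas momentum achieves the power $N^{3/2}$. We show that this lower bound
is sharp. An explicit order attains it with equality for every
$N=4\cdot3^j$, and for every $N$ some order attains it up to an absolute
constant. The classical fractal order does not: its power is at least
$N^{2.064}$.

If the drift is fixed independently of the order and the response is measured
in root mean square, randomness can replace momentum. For $N=2^j$, a randomly
scrambled order has gain at most $2\sqrt2\,N^{3/2}\eN/(L-\mu)$. This is within
a factor $\sqrt2$ of the optimum over all randomized Chebyshev-exact
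realizations with any memory. For drift that commutes with the reference
Hessian it has exactly the optimal constant $2$, below the sine--Jacobi
constant $2.1379\ldots$. We also bound its response to finite drift in the
Hilbert--Schmidt norm, and obtain random orders with power $N^{3/2+o(1)}$ at
all horizons.
\end{abstract}

\section*{Introduction}

Let $0<\mu<L$, $\Delta=L-\mu$, $\eta=(L+\mu)/\Delta$ and
$z(\lambda)=\eta-2\lambda/\Delta$. The minimax residual of degree $N$ on
$[\mu,L]$ is $p_N^\star(\lambda)=\eN T_N(z(\lambda))$, where
$\eN=1/T_N(\eta)$. Gradient descent produces it when the inverse stepsizes are
its roots. On a fixed quadratic the $N!$ orders of these steps give the same
output. They differ when step $s$ sees a perturbed Hessian $H+E_s$.

Pasechnyuk-Vilensky and Tak\'a\v{c} \cite{I} measure the linear response to
such drift by a gain $A_N$. Their sine--Jacobi momentum method has
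$A_N\sim2.1379\ldots\,N^{3/2}\eN/\Delta$. For gradient descent they prove
\cite[Theorem~1.4]{I} that every order satisfies
\begin{equation}\label{eq:lower}
A_N\ge\frac{2\eN}{\Delta}\sqrt{\frac{2N^4+N^2}{3}},
\end{equation}
and they conclude that the power $N^{3/2}$ requires momentum.

The proof of \eqref{eq:lower} tests only drift inside the $\mu$-eigenspace,
where the order is invisible. Drift between two different eigenspaces
multiplies a prefix of the schedule at one eigenvalue by a suffix at the
other, and these products do not cancel. The true cost of giving up momentum
could therefore be much larger than \eqref{eq:lower}. For the standard stable
order, the fractal order of Lebedev and Finogenov, we show that it is larger
by a power of $N$. We then construct an order for which no pair of eigenspaces
is worse than $(\mu,\mu)$, so that \eqref{eq:lower} is an equality.

The drift that realizes \eqref{eq:lower} is concentrated at the times of the
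few longest steps. A random order can hide these times, provided that it keeps
prefixes and suffixes under control. Flipping a coin at every vertex of the
fractal tree does both. The table lists the gains in units of $\eN/\Delta$.
For random orders the gain is a root mean square, and the drift does not depend
on the coins.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Method & Horizon & Gain\\
\hline
Fractal order & $2^j$ & $\ge\sqrt{7/3}\,N^{2.064}$\\
Best fixed order & $4\cdot3^j$ & $=2\sqrt{(2N^4+N^2)/3}$\\
Best fixed order & all $N$ & $\Theta(N^2)$\\
Scrambled order & $2^j$ & $\le2\sqrt2\,N^{3/2}$\\
Scrambled order, commuting drift & $2^j$ & $=2N^{3/2}$\\
Best random order & all $N$ & $N^{3/2+o(1)}$\\
Any Chebyshev-exact realization, random or not & all $N$ & $\ge2N^{3/2}$\\
\hline
\end{tabular}
\end{center}

The results are: (1) a polynomial excess for the fractal order
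(Theorem~\ref{thm:fractal}); (2) equality in \eqref{eq:lower} for
$N=4\cdot3^j$ (Theorem~\ref{thm:exact}); (3) the gain of the scrambled order
and a bound on its full nonlinear response, for $N=2^j$
(Theorems~\ref{thm:random} and~\ref{thm:finite}); and (4) a transfer principle
that gives the optimal exponents at every horizon (Theorem~\ref{thm:all}).
All proofs are in the appendices, and none is computer-assisted.

\paragraph{Related work.}
The kernel, the gain and the bound \eqref{eq:lower} come from \cite{I}, which
gives no upper bound for gradient descent. Its sequel
\cite[Theorems~1.1--1.2]{II} shows that the sine--Jacobi constant is
asymptotically optimal within a factor $1.000004$ among deterministic two-step
methods with positive steps and nonnegative momentum. The universal lower bound
$2N^{3/2}\eN/\Delta$ for deterministic methods appears in
\cite[Theorem~4.1]{III}, together with a method that attains it at even
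horizons using six vector slots. Our Proposition~\ref{prop:universal} is the
same argument applied to random methods. The methods studied here carry only
the current iterate from one step to the next.

Ordering Chebyshev steps by recursive factorization of $T_n-c$ is due to
Lebedev and Finogenov \cite{LF71,LF73}; see \cite{NS} for an order at arbitrary
horizons. We claim no novelty for the binary or ternary factorization itself.
Agarwal, Goel and Zhang \cite{AGZ} bound contiguous products of the fractal
order and deduce stability under additive errors. These works bound partial
products in one spectral variable. Here a prefix and a suffix must be
controlled jointly, at two eigenvalues and relative to $\eN$.

Independent flips at the vertices of a tree are the nested scrambling that Owen
\cite{Owen} introduced for quasi-Monte Carlo integration. Random stepsizes
drawn from the arcsine law are studied in \cite{Kalousek,AP}. Those schedules
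have a random terminal polynomial. In our schedules only the order is random,
and the terminal polynomial is always $p_N^\star$.

\section{Step orders and drift gains}\label{sec:setting}

We use the model of \cite[Section~1]{I}. A realization is a linear method with
scalar coefficients, any finite memory, and $N$ gradient calls. It is
\emph{Chebyshev-exact} if its residual on fixed quadratics is $p_N^\star$. Let
$H$ be symmetric with $\mu I\preceq H\preceq LI$, and let call $s$ use the
matrix $H+E_s$. We write $\TT$ for the map from $x_0-x^\star$ to
$x_N-x^\star$, and $D\TT[E]$ for its part linear in $(E_s)$. In an orthonormal
eigenbasis of $H$,
\[
D\TT[E]_{ij}=\sum_{s=0}^{N-1}K_s(\lambda_i,\lambda_j)(E_s)_{ij},
\qquad
A_N=\max_{\lambda,\nu\in[\mu,L]}\Bigl(\sum_sK_s(\lambda,\nu)^2\Bigr)^{1/2}.
\]

For $c\in[-1,1]$, an \emph{$(n,c)$-order} is a list
$(\xi_0,\ldots,\xi_{n-1})$ of the roots of $T_n-c$, with multiplicity. Its
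\emph{normalized kernel} is the vector $k(x,y)$ with entries
\[
k_s(x,y)=\prod_{i>s}2(x-\xi_i)\prod_{i<s}2(y-\xi_i).
\]
An $(N,0)$-order defines the Chebyshev-exact schedule
\[
x_{s+1}=x_s-\gamma_s\nabla f(x_s),\qquad
\gamma_s=\frac{2}{\Delta(\eta-\xi_s)},
\]
and every Chebyshev-exact stepsize schedule arises in this way.

\begin{lemma}[Kernel and block composition]\label{lem:kernel}
\textup{(i)} For every $(N,0)$-order,
\[
K_s(\lambda,\nu)=-\frac{2\eN}{\Delta}k_s(z(\lambda),z(\nu)),
\qquad
\|k(1,1)\|_2^2=\|k(-1,-1)\|_2^2=\frac{2N^4+N^2}{3}.
\]
\textup{(ii)} Let $(e_0,\ldots,e_{r-1})$ be an $(r,c)$-order with kernel
$k^{\rm out}$. Replace each $e_i$ by an $(n,e_i)$-order with kernel $k^{(i)}$.
The result is an $(rn,c)$-order, and
\[
k_{in+s}(x,y)=k_i^{\rm out}\bigl(T_n(x),T_n(y)\bigr)\,k_s^{(i)}(x,y),
\qquad 0\le s<n.
\]
\end{lemma}
\seeproof{app:setting}

\begin{definition}[Gain of a random realization]
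For a probability distribution on realizations, put
\[
\Abar=\sup_{\lambda,\nu\in[\mu,L]}\ \sup_{\|b\|_2=1}
\Bigl(\E\Bigl|\sum_sK_s(\lambda,\nu)b_s\Bigr|^2\Bigr)^{1/2},
\]
where $b\in\mathbb R^N$ is deterministic. Let $\Acom$ be the same supremum
restricted to $\lambda=\nu$.
\end{definition}

For a deterministic realization, $\Abar=A_N$.

\begin{proposition}[Linear response and universal lower bound]\label{prop:universal}
For deterministic $E_0,\ldots,E_{N-1}$,
\[
\E\|D\TT[E]\|_{\HS}^2\le(\Abar)^2\sum_s\|E_s\|_{\HS}^2.
\]
If every $E_s$ commutes with $H$, then $\Acom$ may replace $\Abar$. Every
distribution on Chebyshev-exact realizations satisfies
$\Abar\ge\Acom\ge2N^{3/2}\eN/\Delta$.
\end{proposition}
\seeproof{app:setting}

\section{The fractal order and its excess gain}\label{sec:fractal}

If $2e^2=1+c$, then $T_{2n}-c=2(T_n-e)(T_n+e)$. The \emph{fractal}
$(2n,c)$-order is the fractal $(n,e)$-order followed by the fractal
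$(n,-e)$-order, with $e\ge0$. The recursion starts from the $(1,c)$-order
$(c)$. For $c=0$ this is the schedule of \cite{LF71} and
\cite[Definition~5]{AGZ}.

\begin{theorem}[Gain of the fractal order]\label{thm:fractal}
For $N=2^j$, the fractal order and its reversal satisfy
\[
A_N\ge\sqrt{\frac73}\,\frac{\eN}{\Delta}\,N^{\frac12\log_2(35/2)},
\qquad \tfrac12\log_2\tfrac{35}{2}>2.064.
\]
\end{theorem}
\seeproof{app:fractal}

The loss occurs at $(x,y)=(1,-\frac12)$. Both coordinates are fixed points of
$T_2$, so the same amplification is repeated at every level of the tree.

\section{The ternary order and exact sharpness}\label{sec:ternary}

For $c=\cos3\theta\in[0,1]$, with $0\le\theta\le\pi/6$, the roots of $T_3-c$
are $m$, $-p$ and $-q$, where
\[
m=\cos\theta,\qquad p=\cos(\tfrac\pi3+\theta),\qquad q=\cos(\tfrac\pi3-\theta).
\]
We place the root of largest modulus in the middle.

\begin{definition}[Ternary order]
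The ternary $(1,c)$-order is $(c)$. For $c\ge0$, the ternary $(3n,c)$-order is
the concatenation of the ternary $(n,-q)$-, $(n,m)$- and $(n,-p)$-orders. For
$c<0$, it is the ternary $(3n,-c)$-order with every entry negated.
\end{definition}

At $c=1$ the outer order is $(-\frac12,1,-\frac12)$. The two copies of the
double root lie on opposite sides of the root $1$. The outer kernel therefore
vanishes at every pair of solutions of $T_3=1$ except $(1,1)$. Part (b) below
is the quantitative form of this cancellation.

Write $S_n(c;x,y)=n^{-4}\|k(x,y)\|_2^2$ for the ternary $(n,c)$-order. Put
$h(c)=1$ if $|c|\ge\frac12$, and $h(c)=\frac32$ otherwise.

\begin{theorem}[Kernel bounds for the ternary order]\label{thm:ternary}
There is an absolute constant $\rho\in[\frac23,1)$ with the following
property. Let $n$ be a power of $3$ and let $c,x,y\in[-1,1]$. Let $r\ge0$ be an
integer such that $r=0$ or $n|\arccos x-\arccos y|\ge4\cdot3^{r-1}$. Then:
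\begin{enumerate}
\item[\textup{(a)}] $S_n(c;x,y)\le h(c)\rho^r$.
\item[\textup{(b)}] If $0<\vartheta\le\pi/8$,
$\min\{c,T_n(x),T_n(y)\}\ge\cos\vartheta$ and
$\min\{x,y\}<\cos(\vartheta/n)$, then $S_n(c;x,y)\le2\vartheta^2\rho^r$.
\end{enumerate}
\end{theorem}
\seeproof{app:ternary}

One further level, with four blocks, removes the remaining constant factor.

\begin{theorem}[Exact optimum over step orders]\label{thm:exact}
Let $n=3^j$ with $j\ge0$, and let $N=4n$, $u=\cos(\pi/8)$ and $v=\sin(\pi/8)$.
Concatenate the ternary $(n,c)$-orders for $c=-v,\,u,\,-u,\,v$. The resulting
schedule has
\[
A_N=\frac{2\eN}{\Delta}\sqrt{\frac{2N^4+N^2}{3}}.
\]
It therefore minimizes $A_N$ over all Chebyshev-exact stepsize schedules of
length $N$, for all $0<\mu<L$.
\end{theorem}
\seeproof{app:ternary}

For example, number the $N=12$ Chebyshev steps from longest to shortest. The
optimal order of the theorem is $(3,11,6,9,1,8,4,12,5,10,2,7)$. Equality in
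\eqref{eq:lower} cannot hold at every horizon: for $N=2$, both orders have
$\max\|k\|_2^2=8(1+2^{-1/2})^2>12$.

\section{The scrambled order and its upper bound}\label{sec:random}

\begin{definition}[Scrambled order]
The scrambled $(1,c)$-order is $(c)$. To draw the scrambled $(2n,c)$-order,
choose $e=\pm\sqrt{(1+c)/2}$ with a fair sign. Then concatenate a scrambled
$(n,e)$-order and a scrambled $(n,-e)$-order, using fresh independent signs
for each.
\end{definition}

\begin{theorem}[Gain of the scrambled order]\label{thm:random}
For $N=2^j$, the scrambled $(N,0)$-order satisfies
\[
\Acom=\frac{2N^{3/2}}{\Delta}\eN,
\qquad
\Abar\le\frac{2\sqrt2\,N^{3/2}}{\Delta}\eN.
\]
\end{theorem}
\seeproof{app:random}

By Proposition~\ref{prop:universal}, the first value is the exact minimum over
all random Chebyshev-exact realizations. The sine--Jacobi gain is attained at
$\lambda=\nu=\mu$ \cite[Theorem~5.2]{I}, and the lower bound of
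\cite[Theorem~1.1]{II} is evaluated at the same pair. Thus, for large dyadic
$N$, scrambled gradient descent has a smaller $\Acom$ than every deterministic
Chebyshev-exact heavy-ball method with positive steps and nonnegative momentum.

The estimate extends to all orders in the drift, with no commutativity or
smallness assumption.

\begin{theorem}[Finite drift for the scrambled order]\label{thm:finite}
Let $N=2^j$, let $E_0,\ldots,E_{N-1}$ be arbitrary deterministic matrices, and
put $\delta^2=N^{-1}\sum_s\|E_s\|_{\HS}^2$. The scrambled order satisfies
\[
\bigl(\E\|\TT-p_N^\star(H)\|_{\HS}^2\bigr)^{1/2}
\le\frac{\eN}{2\sqrt2}\Bigl(\cosh\bigl(4N\sqrt{\delta/\Delta}\bigr)-1\Bigr).
\]
\end{theorem}
\seeproof{app:random}

Let $\kappa=L/\mu$. Since $\eN\le2e^{-2N/\sqrt\kappa}$, the theorem gives
\[
\bigl(\E\|x_N-x^\star\|^2\bigr)^{1/2}\le2e^{-N/\sqrt\kappa}\|x_0-x^\star\|
\qquad\text{whenever}\qquad \delta\le\frac{\mu}{16}\Bigl(1-\frac1\kappa\Bigr).
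\]
The scale $\mu$ is optimal. In dimension one, with $H=\mu$ and $E_s=-\mu$,
every Chebyshev-exact realization has $\TT=1$.

\begin{remark}[What randomization does not change]
Every sampled order obeys \eqref{eq:lower}, so a drift chosen after the order
is revealed still has response of order $N^2$. Randomization also does not
reduce the first-order variance caused by independent, identically distributed,
centered scalar drift at $H=\mu$. That variance is proportional to
$\sum_sK_s(\mu,\mu)^2$, which does not depend on the order. The improvement
concerns the worst drift of given energy that is fixed in advance.
\end{remark}

\section{Arbitrary horizons}\label{sec:all}

When $N$ is prime, $T_N$ has no decomposition to which
Lemma~\ref{lem:kernel}(ii) applies. We instead split its roots into groups that
are close to the root sets of polynomials $T_\ell-c$. The approximation costs
an arbitrarily small power of
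\[
J_\ell(x,y)=2+\ell\,|\arccos x-\arccos y|.
\]
For a random complex vector $k$, put
\[
\|k\|_*=\sup_{\|b\|_2=1}\Bigl(\E\Bigl(\sum_s|k_sb_s|\Bigr)^2\Bigr)^{1/2}.
\]
This norm is monotone in each $|k_s|$, and it equals $\|k\|_2$ when $k$ is
deterministic.

\begin{proposition}[Transfer between horizons]\label{prop:transfer}
Let $d\in\{2,3\}$, $0<\omega\le1$, $\tau>1$ and $B>0$. Suppose that for every
power $\ell$ of $d$ and every $c\in[-1,1]$, some random $(\ell,c)$-order
satisfies
\[
\|k(x,y)\|_*\le B\ell^\tau J_\ell(x,y)^{-\omega}\qquad(x,y\in[-1,1]).
\]
Then for every $N\ge1$, some random $(N,0)$-order satisfies
$\|k(x,y)\|_*\le C(B,\omega,\tau)N^\tau$ on $[-1,1]^2$. This order is
deterministic if the given orders are.
\end{proposition}
\seeproof{app:all}

\begin{theorem}[Optimal exponents at every horizon]\label{thm:all}
There is an absolute constant $C$, and for each $\varepsilon>0$ a constant
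$C_\varepsilon$, such that for all $N\ge1$ and $0<\mu<L$,
\[
2\sqrt{\tfrac23}\,N^2\le\frac{\Delta}{\eN}\min_{\text{\rm orders}}A_N\le CN^2,
\qquad
2N^{3/2}\le\frac{\Delta}{\eN}\inf_{\text{\rm random orders}}\Abar
\le C_\varepsilon N^{3/2+\varepsilon}.
\]
\end{theorem}
\seeproof{app:all}

\section*{Conclusion}

The lower bound \eqref{eq:lower} gives the true cost of removing momentum from
a fixed Chebyshev-exact method. It is exact for $N=4\cdot3^j$ and sharp up to a
constant for every $N$, although the fractal order misses it by a power.
Against drift fixed in advance, a random order lowers the exponent from $2$ to
$3/2$, and no amount of memory lowers it further.

Three questions remain open: which other horizons give equality in
\eqref{eq:lower}; whether random orders can approach the constant $2$ for
noncommuting drift; and whether the factor $N^\varepsilon$ in
Theorem~\ref{thm:all} can be removed.

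\appendix

\section{Proofs for Section~\ref{sec:setting}}\label{app:setting}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Every $(n,c)$-order satisfies
\begin{equation}\label{eq:product}
\prod_i2(x-\xi_i)=2(T_n(x)-c).
\end{equation}
Since $I-\gamma_s(H+E_s)=(z(H)-\frac2\Delta E_s-\xi_s)/(\eta-\xi_s)$, it follows
that
\begin{equation}\label{eq:output}
\TT=\frac{\eN}{2}\prod_s2\Bigl(z(H)-\frac2\Delta E_s-\xi_s\Bigr),
\end{equation}
with later factors on the left. Its linear part gives the formula for $K_s$.
By \eqref{eq:product}, $k_s(1,1)=(1-\xi_s)^{-1}$. As in \cite{I},
differentiating $T_N'/T_N$ at $1$ gives
\[
\sum_s(1-\xi_s)^{-2}=T_N'(1)^2-T_N''(1)=N^4-\tfrac13N^2(N^2-1).
\]
The roots of $T_N$ are symmetric about $0$, so the value at $(-1,-1)$ is the
same. For (ii), use $T_{rn}=T_r\circ T_n$ and apply \eqref{eq:product} to each
block other than block $i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:universal}]
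Apply the definition of $\Abar$ to each matrix entry and sum. If $E_s$ commutes
with $H$, its entries with $\lambda_i\ne\lambda_j$ vanish. A constant scalar
drift shifts the argument of the residual, so every Chebyshev-exact realization
has $\sum_sK_s(\mu,\mu)=(p_N^\star)'(\mu)=-2N^2\eN/\Delta$. Taking
$b_s=N^{-1/2}$ gives the lower bound.
\end{proof}

\section{Proofs for Section~\ref{sec:fractal}}\label{app:fractal}

\begin{proof}[Proof of Theorem~\ref{thm:fractal}]
Let $G_n(c)=\|k(1,-\frac12)\|_2^2$ for the fractal $(n,c)$-order. Since $T_2$
fixes $1$ and $-\frac12$, Lemma~\ref{lem:kernel}(ii) gives
\[
G_{2n}(2e^2-1)=4(1+e)^2G_n(e)+(1+2e)^2G_n(-e),\qquad0\le e\le1.
\]
For $w(c)=7+5c$ we have
\[
4(1+e)^2w(e)+(1+2e)^2w(-e)=35+99e+76e^2\ge35+175e^2=\tfrac{35}{2}w(2e^2-1).
\]
As $G_1=1\ge w/12$, induction yields
$G_{2^j}(0)\ge\frac7{12}(\frac{35}2)^j$. Now apply Lemma~\ref{lem:kernel}(i).
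Reversing an order exchanges $x$ and $y$ in $\|k(x,y)\|_2$, so it preserves
$A_N$.
\end{proof}

\section{Proofs for Section~\ref{sec:ternary}}\label{app:ternary}

\subsection{One level of the recursion}

\begin{lemma}\label{lem:quartic}
Let $P,D>0$, $U\ge PD^2/8$ and $t_1\ge D$. On $[0,t_1]$, the function
$t^2(U+P(t-D)^2)$ attains its maximum only at $t_1$.
\end{lemma}

\begin{proof}
The function is strictly increasing for $t\ge D$. For $0\le t<D$,
\[
Pt^2(D-t)\le PD^2t/4\le2Ut<U(D+t).
\]
Multiplying by $D-t$ shows that the value at $t$ is less than $UD^2$.
\end{proof}

The kernel of the outer order $(-q,m,-p)$ is
\[
k_q=4(X-m)(X+p),\qquad k_m=4(X+p)(Y+q),\qquad k_p=4(Y+q)(Y-m).
\]
Put $\Phi(c;X,Y)=k_q^2+k_m^2+\frac32k_p^2$.

\begin{lemma}\label{lem:onestep}
Let $X,Y\in[-1,1]$. Then $\Phi\le114$ for $c\in[0,1]$. For $c\in[\frac12,1]$ we
have $\Phi\le81$, with equality only if $c=X=Y=1$.
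\end{lemma}

\begin{proof}
We always have $0\le p\le\frac12\le q\le\frac{\sqrt3}2\le m$, together with
$m=p+q$ and $m+q\le\sqrt3$. If $c\ge\frac12$, then $\theta\le\pi/9$, so
$p>0.173$, $q<0.767$ and $m>0.939$.

For $X\ge-p$ we have $|k_q|\le9/4$. Hence $|k_q|$ is largest at $X=-1$, and
\[
|k_q|\le4(1+m)(1-p)\le\min\{4(1+q),\,8(1-p)\}.
\]
Thus $k_q^2<56$ always, and $k_q^2<44$ if $c\ge\frac12$.

If $Y\le-q$, then $|k_m|\le3$ and $|k_p|\le4$. So $\Phi\le k_q^2+33$, and both
bounds hold strictly.

Let $Y\ge-q$ and put $U=\max\{(X+p)^2,\frac9{16}\}$.
Lemma~\ref{lem:quartic}, with $t=Y+q$, $D=m+q$ and $P=\frac32$, gives
\begin{equation}\label{eq:Ybound}
k_m^2+\tfrac32k_p^2\le16(1+q)^2\bigl(U+\tfrac32(1-m)^2\bigr).
\end{equation}
If $X+p\le\frac34$, then $U\le\max\{(1-p)^2,\frac9{16}\}$. The right side of
\eqref{eq:Ybound} is then below $58$ always, and below $35$ if $c\ge\frac12$.
Again both bounds hold strictly.

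If $X+p>\frac34$, then \eqref{eq:Ybound} says
$\Phi(c;X,Y)\le\Phi(c;X,1)$, with equality only for $Y=1$. Apply
Lemma~\ref{lem:quartic} again, with $t=X+p$, $D=m+p$, $P=1$ and $U=(1+q)^2$.
It gives $\Phi(c;X,1)\le\Phi(c;1,1)$, with equality only for $X=1$. At $(1,1)$
the three entries are nonnegative, their sum is $T_3'(1)=9$, and $k_p\le k_m$.
Therefore $\Phi(c;1,1)\le81-\frac32k_mk_p$. The last product vanishes only if
$m=1$, that is, $c=1$.
\end{proof}

\subsection{Kernel bounds and the exact gain}

\begin{proof}[Proof of Theorem~\ref{thm:ternary}]
By Lemma~\ref{lem:onestep} and compactness, there is $\rho\in[\frac23,1)$ such
that, for $c\in[0,1]$,
\begin{equation}\label{eq:contract}
\Phi(c;X,Y)\le81\rho\,h(c)
\quad\text{whenever}\quad
\min\{c,T_3(X),T_3(Y)\}\le\cos(\pi/8).
\end{equation}
We use induction on $n$. For $n=1$, necessarily $r=0$; then (a) is trivial and
(b) is vacuous.

Consider the horizon $3n$. Since $S_{3n}(c;x,y)=S_{3n}(-c;-x,-y)$ for $c<0$, we
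may assume $c\ge0$. The integer $r'=\max\{r-1,0\}$ satisfies the hypothesis at
horizon $n$. With $X=T_n(x)$ and $Y=T_n(y)$, Lemma~\ref{lem:kernel}(ii) and the
induction hypothesis give
\begin{equation}\label{eq:ternrec}
81S_{3n}(c)=k_q^2S_n(-q)+k_m^2S_n(m)+k_p^2S_n(-p)\le\rho^{r'}\Phi(c;X,Y),
\end{equation}
where every $S$ is evaluated at $(x,y)$.

\emph{Part (b).} The set $\{T_3\ge\cos\vartheta\}\subset[-1,1]$ is the union of
\[
I_+=[\cos(\vartheta/3),1]
\quad\text{and}\quad
I_-=\{\cos(2\pi/3+t):|t|\le\vartheta/3\}.
\]
Each has length at most $2\vartheta/3$. We have $X,Y\in I_+\cup I_-$,
$m\in I_+$ and $-p,-q\in I_-$. Hence $k_q^2$ and $k_p^2$ are at most
$(16\vartheta/3)^2<29\vartheta^2$. If $X$ or $Y$ lies in $I_-$, the same bound
holds for $k_m^2$. If both lie in $I_+$, then (b) at horizon $n$, with angle
$\vartheta/3$, gives
$k_m^2S_n(m)\le81\cdot2(\vartheta/3)^2\rho^{r'}=18\vartheta^2\rho^{r'}$. In
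either case
\[
S_{3n}(c)\le\frac{29}{81}\Bigl(1+1+\frac32\Bigr)\vartheta^2\rho^{r'}
\le\frac43\vartheta^2\rho^{r'}\le2\vartheta^2\rho^r.
\]

\emph{Part (a).} For $r=0$, combine \eqref{eq:ternrec} with
Lemma~\ref{lem:onestep}. Let $r\ge1$. If the condition in \eqref{eq:contract}
holds, combine \eqref{eq:contract} with \eqref{eq:ternrec}. Otherwise (b)
applies with $\vartheta=\pi/8$, because
$3n|\arccos x-\arccos y|\ge4>\pi/8$. It gives
$S_{3n}(c)\le2(\pi/8)^2\rho^r<\rho^r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Lemma~\ref{lem:kernel}(i), we must show that
$\|k(x,y)\|_2^2\le(2N^4+N^2)/3$ on $[-1,1]^2$. Let $\zeta=\cos(\pi/(8n))$ be
the largest root of $T_N$. If $x,y\ge\zeta$, then $|k_s(x,y)|\le k_s(1,1)$,
factor by factor. If $x,y\le-\zeta$, compare with $(-1,-1)$ in the same way.

Suppose that $(x,y)$ is in neither corner. It suffices to prove that
$\Sigma:=n^{-4}\|k(x,y)\|_2^2\le170$, because $170<\frac23\cdot4^4$. Put
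$X=T_n(x)$, $Y=T_n(y)$ and $f(t)=(t+u)(t-v)$. The outer kernel is
\[
\begin{aligned}
o_0&=8(X^2-u^2)(X-v),&\qquad o_1&=8f(X)(Y+v),\\
o_2&=8f(-Y)(X-v),& o_3&=8(Y^2-u^2)(Y+v).
\end{aligned}
\]
Theorem~\ref{thm:ternary} with $r=0$ gives
\begin{equation}\label{eq:top}
\Sigma\le\tfrac32o_0^2+\sigma_+o_1^2+\sigma_-o_2^2+\tfrac32o_3^2,
\end{equation}
where $\sigma_\pm=0.31$ if $\pm X\ge u$ and $\pm Y\ge u$, and $\sigma_\pm=1$
otherwise.

Here $u=0.92387\ldots$ and $v=0.38268\ldots$. We have $|f|<0.43$ on $[-1,v]$.
On $[v,1]$ the function $f$ increases from $0$, with $f(u)=1$ and $f(1)<1.19$.
The critical points of the cubic $o_3$ are $(-v\pm\sqrt{v^2+3u^2})/3$, that is,
$0.4208\ldots$ and $-0.6760\ldots$. Evaluating there and at $\pm1$ gives
$|o_3|<4.4$ for $Y\ge-v$ and $|o_3|<1$ for $Y\le-v$. By symmetry, $|o_0|<4.4$
for $X\le v$ and $|o_0|<1$ for $X\ge v$.

If $X\ge v$ and $Y\le-v$, then $|o_1|,|o_2|<6$, so $\Sigma<75$. If $X\le v$ and
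$Y\ge-v$, then $|o_1|,|o_2|<4.8$, so $\Sigma<105$. The map
$(X,Y)\mapsto(-Y,-X)$ preserves the right side of \eqref{eq:top} and exchanges
the two remaining regions. We may therefore assume $X\ge v$ and $Y\ge-v$. Then
$\frac32o_0^2<1.5$. Since $(X-v)^2+\frac32(Y+u)^2<6$, we also have
\[
o_2^2+\tfrac32o_3^2\le384(Y+v)^2(Y-u)^2.
\]
If $Y\le u$, apply Lemma~\ref{lem:quartic} with $t=Y+v$, $D=t_1=u+v$, $P=6$ and
$U=1.19^2$. It gives
\[
\Sigma\le1.5+64(u+v)^2\,1.19^2<157.
\]
If $Y\ge u$, then $o_2^2+\frac32o_3^2<4.5$. For $X\le u$ we have
$o_1^2\le64(1+v)^2<123$. For $X\ge u$ we have
$\sigma_+o_1^2<0.31\cdot123\cdot1.19^2<55$. So $\Sigma<129$ in this case.
\end{proof}

\section{Proofs for Section~\ref{sec:random}}\label{app:random}

\subsection{Closure of the first two moments}

Let $Z$ be diagonal with entries $z_i\in[-1,1]$, and let
$D_0,\ldots,D_{n-1}$ be deterministic matrices. For the scrambled
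$(n,c)$-order, define
\[
F_c=\frac12\prod_s2(Z+D_s-\xi_s),\qquad R_c=F_c-(T_n(Z)-c),
\]
with later factors on the left. For $n=1$, $R_c=D_0$. At horizon $2n$, label
the two halves by $(1)$ and $(2)$. Then $F_c=2F^{(2)}_{-e}F^{(1)}_e$, and hence
\begin{equation}\label{eq:Rrec}
R_c=\underbrace{2(T_n(Z)+e)R^{(1)}_e+2R^{(2)}_{-e}(T_n(Z)-e)}_{\textstyle\mathcal L_c}
+\underbrace{2R^{(2)}_{-e}R^{(1)}_e}_{\textstyle\mathcal Q_c}.
\end{equation}
Given $e$, the two halves are independent.

\begin{lemma}\label{lem:affine}
The mean $\E R_c$ does not depend on $c$, and $\E[R_c\otimes R_c]$ is affine in
$c$.
\end{lemma}

\begin{proof}
Equivalently, $\E F_c+cI$ is a constant matrix $A$, and
$\E[F_c\otimes F_c]-c^2I$ is affine in $c$. This is clear for $n=1$. By
induction, $\E[F_c\mid e]=2(A^{(2)}+e)(A^{(1)}-e)$, and
$\E[F_c\otimes F_c\mid e]$ is a polynomial in $e$ with leading term $4e^4I$.
Averaging over the sign of $e$ removes the odd powers. Substituting $2e^2=1+c$
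proves both claims.
\end{proof}

Consider a family $(r_c)$ of real random variables whose mean $M$ does not
depend on $c$. Put
\[
V_c=\operatorname{Var}r_c,\qquad W=\max\{V_1,\,3V_{-1}\}.
\]
If $V_c$ is affine in $c$, then $V_0=\frac12(V_1+V_{-1})\le\frac23W$. We weight
the squared mean by
\[
a(X,Y)=\min\Bigl\{3,\frac{8}{2+X+Y}\Bigr\}\in[2,3],
\qquad a(-1,-1):=3.
\]

\begin{lemma}\label{lem:energy}
Let $(r^{(1)}_c)$ and $(r^{(2)}_c)$ be independent families with constant means
$M_1,M_2$, affine variances, and associated quantities $W_1,W_2$. Let
$e=\pm\sqrt{(1+c)/2}$ have an independent fair sign. For $X,Y\in[-1,1]$, the
family
\[
r_c=2(X+e)r^{(1)}_e+2(Y-e)r^{(2)}_{-e}
\]
has constant mean $M=2(XM_1+YM_2)$ and satisfies
\[
a\bigl(T_2(X),T_2(Y)\bigr)M^2+W\le8\sum_{i=1}^2\bigl(a(X,Y)M_i^2+W_i\bigr).
\]
If $X=Y$, the same inequality holds with $a$ replaced by $1$.
\end{lemma}

\begin{proof}
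Given $e$, the mean of $r_c$ is $M+2e(M_1-M_2)$. Therefore
\[
V_c=4e^2(M_1-M_2)^2+4\E\bigl[(X+e)^2V^{(1)}_e+(Y-e)^2V^{(2)}_{-e}\bigr].
\]
For $c=1$ we have $e=\pm1$, and $2(1+X)^2+\frac23(1-X)^2\le8$ on $[-1,1]$. For
$c=-1$ we have $e=0$, and $V^{(i)}_0\le\frac23W_i$. Together these give
\[
W\le4(M_1-M_2)^2+8(W_1+W_2).
\]
If $X=Y$, then $M^2+4(M_1-M_2)^2\le8(M_1^2+M_2^2)$, which proves the last
assertion.

In general $a(T_2(X),T_2(Y))\le4/(X^2+Y^2)$. The case $X=Y=0$ is immediate, so
it remains to prove
\[
\frac{2(XM_1+YM_2)^2}{X^2+Y^2}+\frac{(M_1-M_2)^2}{2}\le a(X,Y)(M_1^2+M_2^2).
\]
The quadratic form on the left is nonnegative, with trace $3$ and determinant
$D=(X+Y)^2/(X^2+Y^2)$. Put $t=(X+Y)/2$. If $t\le\frac13$, then $a=3$ and the
trace bound suffices. Otherwise $a=4/(1+t)\ge2$ exceeds half the trace, so it
is enough to show $D\ge a(3-a)$. Since $|X-Y|\le2(1-t)$,
\[
D-a(3-a)\ge\frac{2t^2}{t^2+(1-t)^2}-\frac{4(3t-1)}{(1+t)^2}
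=\frac{2(1-t)\bigl[2(1-2t)^2+t^2(1-t)\bigr]}{(t^2+(1-t)^2)(1+t)^2}\ge0.
\qedhere
\]
\end{proof}

\subsection{First-order gain and finite drift}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Take $Z=\operatorname{diag}(x,y)$, and let the only nonzero entry of $D_s$ be
$(D_s)_{12}=b_s$. Then $\mathcal Q_c=0$ at every level, and
$(R_c)_{12}=\sum_sk_s(x,y)b_s$. By Lemma~\ref{lem:affine}, we may apply
Lemma~\ref{lem:energy} at every vertex, with $X=T_n(x)$ and $Y=T_n(y)$. At a
leaf, $M=b_s$ and $W=0$. At the root we obtain $2M^2+W\le3N^3\|b\|_2^2$, so
\[
\E\Bigl|\sum_sk_s(x,y)b_s\Bigr|^2=M^2+V_0\le\tfrac23(2M^2+W)\le2N^3\|b\|_2^2.
\]
If $x=y$, the version with weight $1$ gives
$M^2+V_0\le M^2+W\le N^3\|b\|_2^2$. Lemma~\ref{lem:kernel}(i) and
Proposition~\ref{prop:universal} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Work in an eigenbasis of $H$, with $Z=z(H)$ and $D_s=-2E_s/\Delta$. By
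\eqref{eq:output}, $\TT-p_N^\star(H)=\eN R_0$. On matrix families whose mean
does not depend on $c$, define a seminorm by
\[
[R]_n^2=\sum_{i,j}\Bigl(a\bigl(T_n(z_i),T_n(z_j)\bigr)M_{ij}^2+W_{ij}\Bigr),
\]
where $M_{ij}$ and $W_{ij}$ belong to the entry $(i,j)$. For the family $R$ of
a block of length $n$, Lemma~\ref{lem:affine} gives
\begin{equation}\label{eq:compare}
\E\|R_{\pm1}\|_{\HS}^2\le[R]_n^2,\qquad
\E\|R_0\|_{\HS}^2\le\tfrac23[R]_n^2.
\end{equation}
Put $r_i=[R^{(i)}]_n$. Lemma~\ref{lem:energy}, applied to each entry in
\eqref{eq:Rrec}, gives $[\mathcal L]_{2n}^2\le8(r_1^2+r_2^2)$. The mean of
$\mathcal Q_c$ does not depend on $c$. Using $a\le3$, independence and
\eqref{eq:compare},
\[
[\mathcal Q]_{2n}^2\le\E\|\mathcal Q_1\|_{\HS}^2+3\E\|\mathcal Q_{-1}\|_{\HS}^2
\le4\bigl(1+3\cdot\tfrac49\bigr)r_1^2r_2^2\le\bigl(\tfrac{16}5r_1r_2\bigr)^2.
\]
Consequently
\begin{equation}\label{eq:normrec}
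[R]_{2n}\le\sqrt{8(r_1^2+r_2^2)}+\tfrac{16}{5}r_1r_2.
\end{equation}

For $t\ge0$, let
\[
g(t)=\cosh\sqrt{2t}-1=t\prod_{j\ge1}\Bigl(1+\frac{t}{2\pi^2j^2}\Bigr)^2.
\]
The product shows that $g$ is increasing and log-concave. The power series
shows that $g$ and $\varphi(t)=g(t)/t$ are increasing and convex. The doubling
formula for $\cosh$ gives $g(t)=4g(t/4)+2g(t/4)^2$.

We claim that every block of length $n$ satisfies $2[R]_n\le g(t)$, where
$t^2=12n^3\sum_s\|D_s\|_{\HS}^2$ and the sum is over the block. For $n=1$ this
follows from $2[R]_1\le t\le g(t)$. The parameters of a block and its halves
satisfy $t^2=8(t_1^2+t_2^2)$. Hence $t_i\le t/\sqrt8\le2t/5$ and
$(t_1+t_2)/2\le t/4$. By \eqref{eq:normrec} and induction,
\[
\begin{aligned}
2[R]_{2n}&\le\sqrt{8\bigl(g(t_1)^2+g(t_2)^2\bigr)}+\tfrac85g(t_1)g(t_2)\\
&\le t\varphi(2t/5)+\tfrac85g(t/4)^2\\
&\le\tfrac45\,t\varphi(t/4)+\tfrac15\,t\varphi(t)+\tfrac85g(t/4)^2=g(t).
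\end{aligned}
\]
This proves the claim. At the root, $t=\frac{\sqrt3}2\cdot8N^2\delta/\Delta$.
By \eqref{eq:compare} and convexity of $g$,
\[
\bigl(\E\|R_0\|_{\HS}^2\bigr)^{1/2}\le\frac{g(t)}{\sqrt6}
\le\frac{g(8N^2\delta/\Delta)}{2\sqrt2}.
\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:all}}\label{app:all}

\subsection{Transfer between horizons}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Fix a large integer $Q$, to be chosen in terms of $\omega$. The letter $C$ and
the symbol $O$ refer to absolute constants, while $C_Q$ may depend on $Q$.
Angles lie in $\mathbb R/2\pi\mathbb Z$. The cosines of the vertices of a
regular $\ell$-gon containing the angle $\psi$ are the roots of
$T_\ell-\cos\ell\psi$, with multiplicity. In particular, the cosines of
\[
\Gamma_n=\{(4j+1)\pi/(2n):0\le j<n\}
\]
are the roots of $T_n$. We construct an order of $\Gamma_N$.

\medskip\noindent\emph{1) Stages.}
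Put $n_0=N$. While $n_i\ge Q$, choose a power $\ell_i$ of $d$ with
$Q\ell_i\le n_i<3Q\ell_i$, and write
\[
n_i=h_i\ell_i+n_{i+1},\qquad \ell_i\le n_{i+1}<2\ell_i,
\]
with $h_i$ an integer. Then $Q-1\le h_i<3Q$ and $n_{i+1}\le2n_i/Q$. The process
stops at an index $I$ with $n_I<Q$.

Send each point of $\Gamma_{n_{i+1}}$ to a nearest point of $\Gamma_{n_i}$.
These maps are injective. Their compositions
$\iota_i:\Gamma_{n_i}\to\Gamma_N$ move each point by at most
$\pi\sum_{j<i}n_j^{-1}\le4\pi/(Qn_i)$, and their images $B_i$ are nested. We
list $B_I$ first, in any order, and then the stages
$B_{I-1}\setminus B_I,\ldots,B_0\setminus B_1$.

\medskip\noindent\emph{2) The order within a stage.}
Fix $i<I$ and write $n,n',\ell,h$ for $n_i,n_{i+1},\ell_i,h_i$. Let
$\Gamma'\subset\Gamma_n$ be the image of $\Gamma_{n'}$. Enumerate
$\Lambda=\Gamma_n\setminus\Gamma'$ cyclically as
$\phi_0,\ldots,\phi_{h\ell-1}$. An arc of length $2\pi t$ contains
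$th\ell+O(1)$ points of $\Lambda$. Hence
\[
\phi_j=\psi_j+O(1/n),\qquad\psi_j:=\phi_0+\frac{2\pi j}{h\ell}.
\]
Split $\Lambda$ into $h$ classes according to $j$ modulo $h$. The angles
$\psi_j$ of one class form a regular $\ell$-gon. Order the class as the
hypothesis orders the cosines of this polygon.

Order the classes by sorting their labels $0,\ldots,h-1$ by residue modulo
$\lceil\sqrt h\rceil$. An initial segment $A$ of the labels consists of
$O(\sqrt Q)$ complete arithmetic progressions in $[0,h)$ and $O(\sqrt Q)$
further labels. For every integer interval $\mathcal I\subset[0,h)$, therefore,
\begin{equation}\label{eq:discrepancy}
\bigl||A\cap\mathcal I|-|A||\mathcal I|/h\bigr|\le C\sqrt Q.
\end{equation}
Transport this order of $\Lambda$ to $B_i\setminus B_{i+1}$ by $\iota_i$.

\medskip\noindent\emph{3) A quadrature estimate.}
Fix a time $s$ in this stage. Let $U\subset B_i$ be the set of all angles used
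before time $s$. Let $U^\circ$ consist of the $\psi_j$ that correspond to the
earlier members of the current class. We claim that every periodic $F\in C^2$
of mean zero satisfies
\begin{equation}\label{eq:quadrature}
\Bigl|\sum_UF-\sum_{U^\circ}F\Bigr|
\le\frac{C}{\sqrt Q}\|F'\|_1+\frac{C_Q}{\ell}\|F''\|_1.
\end{equation}
Call a quantity \emph{negligible} if it obeys a bound of this form. For a
regular $m$-gon $\Gamma$, let $I_\psi$ be the arc of length $2\pi/m$ centered
at $\psi\in\Gamma$. Then
\begin{equation}\label{eq:polygon}
\Bigl|\sum_\Gamma F\Bigr|\le\frac Cm\|F''\|_1,
\qquad
\sum_{\psi\in\Gamma}\max_{I_\psi}|F'|\le\frac m{2\pi}\|F'\|_1+\|F''\|_1.
\end{equation}
The first bound follows from $|\widehat F(j)|\le C\|F''\|_1/j^2$. The second
follows by comparing $|F'|$ with its average on each arc.

By the second bound, moving any vertices of a regular $m$-gon with $m\ge\ell$
by $O(1/(Qm))$ changes the sum of $F$ over them negligibly. This applies to the
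map $\iota_i$, to the replacement of $\phi_j$ by $\psi_j$ in the current class,
and to the passage from $\Gamma_{n'}$ to $\Gamma'$. By the first bound,
$\sum_{\Gamma'}F$ and $\sum_\Lambda F$ are then negligible.

It remains to treat the completed classes, whose labels form an initial segment
$A$. Subtracting $(|A|/h)\sum_\Lambda F$, we are left with
$\sum_j\chi_jF(\phi_j)$, where $\chi_j=\mathbf 1_A(j\bmod h)-|A|/h$. By
\eqref{eq:discrepancy}, $\chi_j=\Psi_{j-1}-\Psi_j$ for an $h$-periodic sequence
$\Psi$ of mean zero with $|\Psi_j|\le C\sqrt Q$. Put
$G(\phi)=F(\phi+2\pi/n)-F(\phi)$. The difference $F(\phi_{j+1})-F(\phi_j)$
equals $G(\phi_j)$ plus the values of $G$ at the points of $\Gamma'$ between
$\phi_j$ and $\phi_{j+1}$. Cyclic summation by parts gives
\[
\Bigl|\sum_j\chi_jF(\phi_j)\Bigr|
\le\Bigl|\sum_j\Psi_jG(\phi_j)\Bigr|+C\sqrt Q\sum_{\Gamma'}|G|.
\]
The partial sums of $\Psi$ are periodic and bounded by $C_Q$. A second
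summation by parts bounds the first term by
$C_Q\|G'\|_1\le C_Q\|F''\|_1/n$. For the second term, \eqref{eq:polygon} with
$m=n'$ gives
\[
\sum_{\Gamma'}|G|\le\frac2Q\|F'\|_1+\frac{2\pi}{n}\|F''\|_1.
\]
This proves \eqref{eq:quadrature}.

\medskip\noindent\emph{4) Comparison of kernels.}
Let $x=\cos\alpha$ and $y=\cos\beta$ with $\alpha,\beta\in[0,\pi]$, and write
$J=J_\ell(x,y)$. Put $\tilde x=\cos(\alpha+\mathrm i/\ell)$,
$\tilde y=\cos(\beta+\mathrm i/\ell)$, and
\[
g(t)=\tfrac12\log\bigl(4\sin^2\tfrac t2+4\sinh^2\tfrac1{2\ell}\bigr).
\]
For real $\phi$,
\begin{equation}\label{eq:lift}
2|x-\cos\phi|\le2|\tilde x-\cos\phi|=e^{g(\phi-\alpha)+g(\phi+\alpha)},
\end{equation}
and likewise for $y$. Thus
$F(\phi)=\log(|\tilde y-\cos\phi|/|\tilde x-\cos\phi|)$ has mean zero. For
$|t|\le\pi$ we have $|g'(t)|\le C(|t|+1/\ell)^{-1}$ and
$|g''(t)|\le C(|t|+1/\ell)^{-2}$. Hence $\|F''\|_1\le C\ell$. Also
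$\|F'\|_1\le C\log J$. To see this, estimate
$g'(\phi\mp\beta)-g'(\phi\mp\alpha)$ by the bound on $g'$ within distance
$2|\alpha-\beta|$ of $\pm\alpha$, and by the mean value theorem elsewhere.

We now fix $Q$ so large that \eqref{eq:quadrature} gives
\begin{equation}\label{eq:expbound}
\exp\sum_UF\le C_QJ^\omega\exp\sum_{U^\circ}F.
\end{equation}
Let $\phi^*$ be the angle used at time $s$. Applying \eqref{eq:lift} to the
factors indexed by $B_i$ yields
\[
|k_s(x,y)|\le\frac{\Pi}{2|\tilde x-\cos\phi^*|}\exp\sum_UF,
\qquad
\Pi:=\prod_{\Gamma_N\setminus B_i}2|x-\cos\phi|\prod_{B_i}2|\tilde x-\cos\phi|.
\]
By \eqref{eq:product} and \eqref{eq:lift}, whenever $T_N(x)\ne0$,
\[
\Pi=2|T_N(x)|\prod_{\phi\in B_i\cup(-B_i)}
\Bigl(1+\frac{\sinh^2(1/(2\ell))}{\sin^2((\phi-\alpha)/2)}\Bigr)^{1/2}.
\]
The set $\Gamma_n\cup(-\Gamma_n)$ is a regular $2n$-gon. For $Q\ge16$, the
points of $B_i\cup(-B_i)$ are therefore $\pi/(2n)$-separated. Omit the factor
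whose $\phi$ is nearest to $\alpha$. The others have product at most
$\prod_{j\ge1}(1+Cn^2/(\ell j)^2)\le C_Q$. For the omitted angle,
$\cos N\phi=0$, so $|T_N(x)|\le\min\{1,N|\phi-\alpha|\}$. It follows that
\begin{equation}\label{eq:Pi}
\Pi\le C_QN/\ell,
\end{equation}
and by continuity this holds for all $x$.

Let $k^\circ$ be the kernel of the $(\ell,c)$-order assigned to the current
class, indexed by the same times. Let $\psi^*$ correspond to $\phi^*$. Then
\[
|k_s^\circ(\tilde x,\tilde y)|
=\frac{|T_\ell(\tilde x)-c|}{|\tilde x-\cos\psi^*|}\exp\sum_{U^\circ}F.
\]
Here $|T_\ell(\tilde x)-c|=|\cos(\ell\alpha+\mathrm i)-c|\ge2\sinh^2\frac12$.
Moreover $|\tilde x-\cos\psi^*|\le C|\tilde x-\cos\phi^*|$, because
$|g'|\le C\ell$ and $|\psi^*-\phi^*|\le C/\ell$. Combining these facts with
\eqref{eq:expbound} and \eqref{eq:Pi}, we obtain for every outcome
\begin{equation}\label{eq:pointwise}
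|k_s(x,y)|\le C_Q\frac N\ell J^\omega\,|k_s^\circ(\tilde x,\tilde y)|.
\end{equation}

\medskip\noindent\emph{5) Summation.}
Fix a Schwartz function $w$ with
$\int_{\mathbb R}w(t)e^{\mathrm i\sigma t}dt=e^{-\sigma}$ for $|\sigma|\le1$.
In each angle, $k^\circ$ is a trigonometric polynomial of degree less than
$\ell$. Therefore
\[
k^\circ(\tilde x,\tilde y)=\iint
k^\circ\bigl(\cos(\alpha+t/\ell),\cos(\beta+t'/\ell)\bigr)w(t)w(t')\,dt\,dt'.
\]
The value of $J_\ell$ at the shifted pair is at least $J/(1+|t|+|t'|)$. The
hypothesis now gives
$\|k^\circ(\tilde x,\tilde y)\|_*\le CB\ell^\tau J^{-\omega}$.

By \eqref{eq:pointwise}, each of the fewer than $3Q$ classes in stage $i$
contributes at most $C_QBN\ell_i^{\tau-1}$ to $\|k(x,y)\|_*$. For the initial
set $B_I$, the proof of \eqref{eq:Pi} applies with $\ell=1$. Every factor
$2|\tilde x-\cos\phi|$ is then at least $1$, so $|k_s(x,y)|\le4^Q\Pi\le C_QN$
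at each of these fewer than $Q$ times. Since $\ell_i\le N(2/Q)^i$ and $\tau>1$,
the triangle inequality gives $\|k(x,y)\|_*\le C(B,\omega,\tau)N^\tau$.
\end{proof}

\subsection{The two optimal exponents}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The lower bounds follow from \eqref{eq:lower} and
Proposition~\ref{prop:universal}.

For fixed orders, take the largest $r$ permitted in
Theorem~\ref{thm:ternary} at horizon $\ell$. Then
$J_\ell(x,y)\le6\cdot3^r$. With $\omega=\frac12\log_3(1/\rho)\in(0,1)$, part (a)
gives $\|k(x,y)\|_2\le C\ell^2J_\ell(x,y)^{-\omega}$. Apply
Proposition~\ref{prop:transfer} with $d=3$ and $\tau=2$, and then
Lemma~\ref{lem:kernel}(i).

For random orders, fix $x$, $y$ and $b$, and let
$\Sigma_c=\sum_s|k_s(x,y)b_s|$ for the scrambled $(n,c)$-order. Put
$M=\sup_c\E\Sigma_c$ and $S=\sup_c\E\Sigma_c^2$. At horizon $2n$, with
$X=T_n(x)$ and $Y=T_n(y)$,
\[
\Sigma_c=2|X+e|\Sigma^{(1)}_e+2|Y-e|\Sigma^{(2)}_{-e}.
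\]
Averaging over the sign gives $\E|X+e|\le1$ and $\E(X+e)^2\le2$, and likewise
for $Y-e$. Hence
\[
M\le2(M_1+M_2),\qquad S\le8(S_1+S_2)+16M_1M_2.
\]
The first inequality gives $M\le n\|b\|_1\le n^{3/2}\|b\|_2$ at horizon $n$. So
$16M_1M_2\le(2n)^3\|b\|_2^2$ at horizon $2n$. By induction, the second
inequality gives $S\le(1+\log_2n)n^3\|b\|_2^2$ at horizon $n$.

Since $J_\ell\le6\ell$, the scrambled orders satisfy the hypothesis of
Proposition~\ref{prop:transfer} with $d=2$, $\tau=\frac32+\varepsilon$ and
$\omega=\min\{\varepsilon/2,1\}$. Finally,
$\Abar\le(2\eN/\Delta)\max_{x,y}\|k(x,y)\|_*$.
\end{proof}

\end{document}
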